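# Universality of Quality-of-Service constraints in MIMO networks and the limits of feasible methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Inner convex approximation methods move along feasible segments, so they never leave the connected component in which they start. We ask what the feasible set looks like in the energy minimization problem for MIMO interference networks studied by Facchinei, Lampariello and Scutari. With two users and enough antennas, it can be homeomorphic to any real projective algebraic set. With at most two antennas per node and enough users, it can have the homotopy type of any compact polyhedron. These results complete a classification in terms of the numbers of users and antennas. In both regimes, deciding feasibility is complete for the existential theory of the reals, and deciding whether two feasible points are joined by a feasible path is PSPACE-complete. We also construct three-user instances with $n$ antennas per node that satisfy the Mangasarian–Fromovitz condition everywhere and admit a feasible descent curve reducing the energy by any prescribed factor. On these instances, every inner convex approximation method needs $2^{\Omega(\sqrt n)}$ iterations to halve the energy from a specified starting point.

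**Keywords** Feasible method · Inner convex approximation · MIMO interference network · Universality · Computational complexity

**Mathematics Subject Classification** 90C26 · 90C60 · 14P10 · 94A05

## 1 Introduction

We study the feasible set $\mathcal Q$ of the problem

$$
\begin{array}{ll}
\underset{Q}{\text{minimize}} & E(Q)\triangleq\displaystyle\sum_{i=1}^I\frac{\operatorname{tr}Q_i+1}{r_i(Q)}\\[2mm]
\text{s.t.} & r_i(Q)\ge \bar r_i,\quad Q_i\succeq0,\quad \operatorname{tr}Q_i\le P_i,\qquad i=1,\dots,I,
\end{array}\tag{P}
$$

where $\bar r_i>0$, $P_i>0$, and

$$
r_i(Q)\triangleq\log_2\det\big(\mathbf I+H_{ii}Q_iH_{ii}^H\Sigma_i^{-1}\big),\qquad
\Sigma_i\triangleq\mathbf I+\sum_{j\ne i}H_{ij}Q_jH_{ij}^H .
$$

User $i$ has $T_i$ transmit antennas, $R_i$ receive antennas and transmit covariance $Q_i$. The matrix $H_{ij}\in\mathbb C^{R_i\times T_j}$ is the channel from transmitter $j$ to receiver $i$. This is problem (50) of Facchinei, Lampariello and Scutari [10], with noise levels, bandwidths, amplifier efficiencies and circuit powers set to one.

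The method of [10] replaces $\mathcal Q$, at the iterate $Q^\nu$, by a convex subset containing $Q^\nu$, and takes the next iterate in that subset. Hence

$$
[Q^\nu,Q^{\nu+1}]\subseteq\mathcal Q\qquad\text{for all }\nu. \tag{1}
$$

This holds for all approximations, step-sizes and subproblem accuracies allowed in [10], and also for the related schemes in [1, 6, 16]. The convergence theory says that limit points are stationary under suitable conditions, but it does not say which points are accessible. Where in $\mathcal Q$ can such a method go, and how many steps does it need? The question also has an operational meaning: can a network be moved to a better operating point without ever violating a rate guarantee?

Earlier work has concentrated on optimal values and on finding one feasible point. With single-antenna receivers the rate constraints are linear, and with single-antenna transmitters they fall within the power control framework of Yates [22]. The closest result is due to Razaviyayn, Hong and Luo [19], who prove NP-hardness of max-min rate optimization with two antennas per node and a growing number of users. Luo and Zhang [15] prove NP-hardness for the related problem of allocating power over many parallel tones, already with two users. Algebraic varieties appear in interference alignment [7], which concerns the high signal-to-noise limit rather than the set $\mathcal Q$. Our model is the universality theorems for oriented matroids [17], linkages [13] and quiver Grassmannians [20]. We know of no earlier universality, $\exists\mathbb R$-hardness or PSPACE-hardness result for $\mathcal Q$.

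Our contributions are the following.

(a) With only two users, and thus only two nonconvex constraints, $\mathcal Q$ can be homeomorphic to any real projective algebraic set, provided the number of antennas is unrestricted.

(b) We determine exactly which bounds on the numbers of users and antennas force $\mathcal Q$ to be contractible, which allow finitely many homotopy types, and which allow every closed smooth manifold up to homotopy (Theorem 1).

(c) For two users with unrestricted antennas, and for two antennas with unrestricted users, feasibility is $\exists\mathbb R$-complete and feasible reconfiguration is PSPACE-complete. For three users, it is PSPACE-hard even to approximate the least energy accessible from a given point (Theorem 2).

(d) We prove an unconditional worst-case lower bound of $2^{\Omega(\sqrt n)}$ iterations, on three-user networks with $n$ antennas per node, for all methods satisfying (1) (Theorem 3).

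Along the way we find that the constraint qualification asserted in [10, Proposition 8(i)] needs a restriction on the thresholds, and we supply one. All our negative results are worst-case statements and say nothing about random channels.

Section 2 collects the results that we quote. Section 3 treats the tame cases and outlines the approach. Section 4 contains the constructions and the classification, and Sect. 5 draws the consequences for feasible methods.

## 2 Background material

We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean norm. Let $\mathcal K$ be the compact convex set defined by $Q_i\succeq0$ and $\operatorname{tr}Q_i\le P_i$ for all $i$. For $\delta\ge0$, let

$$
\mathcal Q_\delta\triangleq\{Q\in\mathcal K: r_i(Q)\ge\bar r_i-\delta\ \text{ for all } i\}.
$$

A point of $\mathcal K$ is *strictly feasible* if it satisfies all rate constraints strictly.

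### 2.1 Semialgebraic sets

The functions $2^{r_i}$ are rational, so $\mathcal Q_\delta$ is compact and semialgebraic. We use four known facts.

- **(S1)** A semialgebraic family of sets contains finitely many homeomorphism types (Hardt's theorem; see [3, Chap. 9]).
- **(S2)** If $f\ge0$ is continuous and semialgebraic on a compact semialgebraic set, then $\{f=0\}$ is a deformation retract of $\{f\le t\}$ for all small $t>0$ [3, Chap. 9], [9].
- **(S3)** A lower semicontinuous semialgebraic function $f$ takes finitely many values on the set where $0\in\partial f$ [4].
- **(S4)** Every closed smooth manifold is diffeomorphic to an algebraic subset of a real projective space (Nash–Tognoli theorem; see [14]).

### 2.2 Complexity

In decision problems, the numbers $P_i$ and $2^{\bar r_i}$ and the real and imaginary parts of all given matrices are rational. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. It contains NP.

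- **(C1)** Deciding whether rational polynomials of degree at most two have a common zero in the unit ball is $\exists\mathbb R$-complete [21].
- **(C2)** Deciding whether two rational points of a semialgebraic set, described by explicit polynomials of bounded degree, are joined by a path in the set is in PSPACE [8].
- **(C3)** The *solution graph* of a Boolean formula joins two satisfying assignments if they differ in one variable. Deciding whether two solutions of a 3-CNF formula lie in the same component of this graph is PSPACE-complete [11].

### 2.3 Constraint qualification

As in [10], the Mangasarian–Fromovitz Constraint Qualification (MFCQ) holds at a feasible point $Q$ if no nonzero $\mu\ge0$, supported on the active rate constraints, satisfies

$$
0\in-\sum_i\mu_i\nabla r_i(Q)+N_{\mathcal K}(Q).
$$

Here $N_{\mathcal K}$ is the normal cone of convex analysis.

## 3 Outline of the approach

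We first identify the cases in which $\mathcal Q$ cannot be arbitrarily complicated. The ingredients are standard: the first proof uses the monotonicity and scalability properties of [22], and the second uses the subspace reduction of [18].

**Proposition 1** *If $I=1$, or all $R_i=1$, or all $T_i=1$, then $\mathcal Q$ is empty or contractible.*

*Proof* If $I=1$, the rate is concave. If all $R_i=1$, the rate constraints are equivalent to linear inequalities. In both cases $\mathcal Q$ is convex.

Let all $T_i=1$, write $p_i$ for the scalar $Q_i$, and assume $\mathcal Q\ne\emptyset$. The rate constraints read

$$
p_i\ge J_i(p)\triangleq\frac{2^{\bar r_i}-1}{H_{ii}^H\Sigma_i(p)^{-1}H_{ii}} .
$$

Each $J_i$ is positive and nondecreasing, and $J_i(tp)\le tJ_i(p)$ for $t\ge1$. The set $\{p\ge0:p\ge J(p)\}$ is therefore closed under coordinatewise minima and under multiplication by $t\ge1$.

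Fix $q\in\mathcal Q$. By compactness there is $\tau\ge1$ with $p\le\tau q$ and $q\le\tau p$ for all $p\in\mathcal Q$. Consider $\min\{tp,sq\}$ as $(t,s)$ moves from $(1,\tau)$ to $(1,1)$ and then to $(\tau,1)$. This point satisfies the rate constraints and is bounded above by $p$ or by $q$, so it lies in $\mathcal Q$. It starts at $p$ and ends at $q$, which gives a contraction. □

**Proposition 2** *If $I$ is bounded, and either the $T_i$ or the $R_i$ are bounded, then $\mathcal Q$ has finitely many possible homotopy types.*

*Proof* Fix $I$ and the $T_i$. By Sylvester's determinant identity, the rates depend on the channels only through the matrices $H_{ij}^HH_{il}$, whose sizes are fixed. The sets $\mathcal Q$ thus belong to one semialgebraic family, and (S1) applies.

Now suppose that $R_i\le R$ for all $i$. Let $\Pi_j$ be the orthogonal projection onto the sum over $i$ of the ranges of $H_{ij}^H$. Its rank is at most $IR$. The homotopy $(1-t)Q_j+t\,\Pi_jQ_j\Pi_j$ preserves all rates and does not increase traces. It retracts $\mathcal Q$ onto the feasible set of a network with at most $IR$ antennas per transmitter, and the first case applies. □

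Two minimal regimes remain: two users with many antennas, and two antennas with many users. The first is the more delicate, because the usual device of spending one constraint per equation is not available. Instead, we choose the thresholds so that an upper bound on $r_1+r_2$ is attained. The equality case of this bound is a *matrix* equation, and it leaves room to encode arbitrarily many scalar equations.

## 4 The constructions in detail

### 4.1 Two users

Let $1\le k<n$, and let $M$ and $F$ be Hermitian $n\times n$ matrices with

$$
\mathbf I\preceq M\preceq2\mathbf I,\qquad \|F\|\le\frac1{10n}.
$$

Put

$$
S\triangleq(\mathbf I+F)^{-1},\qquad N\triangleq2\mathbf I-S,\qquad G\triangleq NS^{-1}M .
$$

Both $S$ and $N$ are within $1/(9n)$ of $\mathbf I$. Take any matrix $H$ with $H^HH=N^{-1}$, for instance $H=N^{-1/2}$, and define a network by

$$
\begin{gathered}
H_{11}=H_{12}=H_{22}=H,\qquad H_{21}=HG,\\
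P_1=\bar r_1=k,\qquad P_2=\operatorname{tr}S-k,\qquad \bar r_2=n-k-\log_2\det N .
\end{gathered}\tag{2}
$$

Note that $|P_2-(n-k)|\le1/9$ and $\bar r_2\ge n-k-0.17$.

**Proposition 3** *The feasible set of the network* (2) *is*

$$
\mathcal Q=\{(\Pi,\,S-\Pi):\ \Pi\text{ an orthogonal projection of rank }k,\ \ M\Pi=\Pi M,\ \ \Pi F\Pi=0\}.
$$

*All rate and power constraints are active on it. Moreover, there are absolute constants $c,C>0$ such that, if $0\le\delta\le c/n^2$ and $Q\in\mathcal Q_\delta$, then some orthogonal projection $\Pi$ of rank $k$ satisfies*

$$
\|Q_1-\Pi\|+\|Q_1+Q_2-S\|+\|M\Pi-\Pi M\|+\|\Pi F\Pi\|\le Cn^{1/2}\delta^{1/4}. \tag{3}
$$

*Proof* Write $\ell(X)\triangleq\log_2\det(\mathbf I+N^{-1}X)$ and $\phi(t)\triangleq t-1-\ln t\ge0$. Recall that $(t-1)^2\le32\,\phi(t)$ whenever $\phi(t)\le1$.

*Step 1: a sum-rate bound.* We have

$$
r_1=\ell(Q_1+Q_2)-\ell(Q_2),\qquad r_2=\ell(Q_2+GQ_1G^H)-\ell(GQ_1G^H),
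$$

and $\ell(S)=\bar r_1+\bar r_2$. Therefore

$$
r_1+r_2=\bar r_1+\bar r_2-A-B, \tag{4}
$$

where

$$
A\triangleq\ell(S)-\ell(Q_1+Q_2),\qquad B\triangleq\ell(Q_2)+\ell(GQ_1G^H)-\ell(Q_2+GQ_1G^H).
$$

For $Q\in\mathcal K$, let $u\triangleq P_1+P_2-\operatorname{tr}(Q_1+Q_2)\ge0$, and let $t_j$ be the eigenvalues of $(N+Q_1+Q_2)/2$. Since $\sum_jt_j=n-u/2$,

$$
A\ln2=\sum_j\phi(t_j)+\frac u2\ge0. \tag{5}
$$

Next put

$$
X=N^{-1/2}Q_2N^{-1/2},\qquad Y=N^{-1/2}GQ_1G^HN^{-1/2},
$$

and $X'=X(\mathbf I+X)^{-1}$, $Y'=Y(\mathbf I+Y)^{-1}$. The eigenvalues of $X'Y'$ lie in $[0,1)$. From $\mathbf I+X+Y=(\mathbf I+X)(\mathbf I+Y)-XY$ we get

$$
B\ln2=-\ln\det(\mathbf I-X'Y')\ge\operatorname{tr}(X'Y')\ge\|X'^{1/2}Y'^{1/2}\|^2\ge\|X'Y'\|^2. \tag{6}
$$

*Step 2: the listed points are feasible.* If $\Pi F\Pi=0$, then $\Pi S^{-1}\Pi=\Pi$. Thus $S^{-1/2}\Pi S^{-1/2}$ is an orthogonal projection, and $S-\Pi\succeq0$. So $Q=(\Pi,S-\Pi)$ belongs to $\mathcal K$, uses all the power, and has $A=0$. If also $M\Pi=\Pi M$, then

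$$
Q_2N^{-1}GQ_1=(\mathbf I-\Pi S^{-1})\Pi M=0 .
$$

Hence $XY=0$ and $B=0$. Finally, $r_1=n-\log_2\det(2\mathbf I-\Pi)=k$, and (4) gives $r_2=\bar r_2$.

It remains to prove (3), since the case $\delta=0$ gives the reverse inclusion. Let $Q\in\mathcal Q_\delta$. Below, all implied constants are absolute, and $c$ is sufficiently small.

*Step 3: the rank of $Q_1$.* By (4)–(6), $A+B\le2\delta$ and $|r_1-k|\le\delta$. From (5),

$$
Q_1+Q_2=S+O(\sqrt\delta),\qquad \operatorname{tr}Q_1=k+O(\delta). \tag{7}
$$

In particular, $\|Q_i\|\le3/2$. By (6), $XY=(\mathbf I+X)X'Y'(\mathbf I+Y)=O(\sqrt\delta)$. The matrices $N$, $G$ and their inverses are bounded, so $Q_2S^{-1}MQ_1=O(\sqrt\delta)$. With (7), this yields

$$
(\mathbf I-Q_1S^{-1})MQ_1=O(\sqrt\delta). \tag{8}
$$

Put $\hat Q=S^{-1/2}Q_1S^{-1/2}$ and $\hat M=S^{-1/2}MS^{1/2}$. Then (8) reads $(\mathbf I-\hat Q)\hat M\hat Q=O(\sqrt\delta)$. Since $\|\hat M-M\|\le1/2$, every unit vector $v$ has $|v^H\hat Mv|\ge1/2$. Testing against the eigenvectors of $\hat Q$ shows that each of its eigenvalues $\lambda$ satisfies

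$$
\lambda(1-\lambda)=O(\sqrt\delta). \tag{9}
$$

On the other hand, $\operatorname{tr}\hat Q=\operatorname{tr}Q_1+\operatorname{tr}(FQ_1)$ is within $1/10+O(\delta)$ of $k$. As $n\sqrt\delta$ is small, exactly $k$ eigenvalues of $\hat Q$ are near one, and the others are $O(\sqrt\delta)$. Consequently, the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $Q_1$ satisfy $\lambda_j=O(\sqrt\delta)$ for $j>k$.

*Step 4: the remaining eigenvalues.* By (7) and $2\mathbf I-Q_1\succeq\mathbf I/2$,

$$
r_1=n-\log_2\det(2\mathbf I-Q_1)+O(n\sqrt\delta)=k-\sum_{j\le k}\log_2(2-\lambda_j)+O(n\sqrt\delta).
$$

Since $|r_1-k|\le\delta$, we obtain $\sum_{j\le k}\ln(2-\lambda_j)=O(n\sqrt\delta)$. The trace estimate in (7) gives $\sum_{j\le k}(1-\lambda_j)=O(n\sqrt\delta)$. Subtracting,

$$
\sum_{j\le k}\phi(2-\lambda_j)=O(n\sqrt\delta).
$$

So $\lambda_j=1+O(\eta)$ for $j\le k$, where $\eta\triangleq n^{1/2}\delta^{1/4}$. The projection $\Pi$ onto the first $k$ eigenvectors therefore satisfies $Q_1=\Pi+O(\eta)$.

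Substitute this in (8) and multiply on the left by $\mathbf I-\Pi$. We get $(\mathbf I-\Pi)M\Pi=O(\eta)$ and, as $M$ is Hermitian, $M\Pi-\Pi M=O(\eta)$. Finally, (9) gives $Q_1S^{-1}Q_1-Q_1=O(\sqrt\delta)$, whence $\Pi F\Pi=O(\eta)$. □

*Example 1* Take $n=2$, $k=1$, $F=0$ and $M=\operatorname{diag}(1,2)$. Then $H_{11}=H_{12}=H_{22}=\mathbf I$, $H_{21}=M$, and $P_i=\bar r_i=1$. The set $\mathcal Q$ consists of two points. Both maximize $r_1+r_2$ on $\mathcal K$, so the MFCQ fails at both, with $\mu=(1,1)$. Thus nonemptiness of $\mathcal Q$ is not enough for [10, Proposition 8(i)]; see Proposition 6 below for a correct version.

Proposition 3 identifies $\mathcal Q$ with the set of $k$-dimensional subspaces that are invariant under $M$ and isotropic for $F$. We now show that such sets can encode any quadratic system on a sphere. For $x\in\mathbb R^d$ write $\mathbf x=(1,x)\in\mathbb R^{1+d}$, a column vector with coordinates indexed from $0$. Given real matrices $B_1,\dots,B_m$ of norm at most one, let

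$$
\rho(x)\triangleq\max\Big\{\big||x|^2-1\big|,\ \max_l|\mathbf x^TB_l\mathbf x|\Big\},\qquad Z\triangleq\{x:\rho(x)=0\}. \tag{10}
$$

Put $k=m+d+2$ and $n=k(d+1)$. Let $\Pi(x)$ be the block diagonal matrix with $k$ blocks equal to $\frac12\mathbf x\mathbf x^T$.

**Proposition 4** *There are a network of the form* (2) *and a real-linear map $\xi$ with the following properties.*

*(i) The map $\xi$ is a homeomorphism from $\mathcal Q$ onto $Z$, with inverse $x\mapsto(\Pi(x),S-\Pi(x))$.*

*(ii) For an absolute constant $C$, if $0\le\delta\le n^{-C}$ and $Q\in\mathcal Q_\delta$, then $x=\xi(Q)$ satisfies*

$$
\rho(x)+\|Q_1-\Pi(x)\|\le n^C\delta^{1/8}.
$$

*(iii) If the $B_l$ are rational, such a network with rational data can be computed in polynomial time, allowing polynomially many receive antennas.*

*Proof* Split $\mathbb C^n$ into $k$ blocks $\mathbb C^{1+d}$, and let $M$ equal $(1+a/k)\mathbf I$ on block $a$. Put

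$$
J=\operatorname{diag}(1,-1,\dots,-1),\qquad B_{m+j}=e_0e_j^T-e_je_0^T\quad(1\le j\le d),\qquad \epsilon=\frac1{10nk}.
$$

Define the blocks of $F$ by

$$
F_{aa}=F_{1a}=F_{a1}=\epsilon J\quad(1\le a\le k),\qquad F_{2,l+2}=F_{l+2,2}^T=\epsilon B_l\quad(1\le l\le m+d),
$$

all other blocks being zero. Then $\|F\|\le k\epsilon=1/(10n)$. Let $\xi_j(Q)$ be twice the real part of entry $(j,0)$ of the first diagonal block of $Q_1$.

For $x\in Z$, the matrix $\Pi(x)$ is an orthogonal projection of rank $k$ that commutes with $M$, and $\Pi(x)F\Pi(x)=0$. By Proposition 3 it defines a feasible point, which $\xi$ maps to $x$. The rest of (i) follows from Proposition 3 and from (ii) with $\delta=0$.

To prove (ii), write $O^*(t)$ for a quantity bounded by $t$ times a fixed power of $n$. Let $\Pi$ be as in (3). Block $(a,b)$ of $M\Pi-\Pi M$ equals $\frac{a-b}{k}\Pi_{ab}$, so the off-diagonal blocks of $\Pi$ are $O^*(\delta^{1/4})$. Delete them and round the eigenvalues of the resulting matrix to $0$ or $1$. This gives a block diagonal orthogonal projection $\Pi'=\bigoplus_a\Pi'_a$ of rank $k$ with

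$$
\Pi-\Pi'=O^*(\delta^{1/4}),\qquad \epsilon^{-1}\Pi'_aF_{ab}\Pi'_b=O^*(\delta^{1/4}). \tag{11}
$$

If some $\Pi'_a$ had rank at least two, its range would contain a unit vector $v$ with $v_0=0$. Then $v^HJv=-1$, contradicting (11) when $C$ is large. Since the total rank is $k$, every block has rank one. Write $\Pi'_a=v_av_a^H$, with $|v_a|=1$ and $(v_a)_0\ge0$. We now read (11) block by block.

- The blocks $(a,a)$ give $2(v_a)_0^2-1=O^*(\delta^{1/4})$. Hence $v_a=(1,z_a)/\sqrt2+O^*(\delta^{1/4})$ for some unit vector $z_a\in\mathbb C^d$.
- The blocks $(1,a)$ give $|z_1-z_a|^2=2\operatorname{Re}(1-z_1^Hz_a)=O^*(\delta^{1/4})$.
- The blocks $(2,l+2)$ then give $(1,z_1)^HB_l(1,z_1)=O^*(\delta^{1/8})$ for all $l\le m+d$.

For $l>m$, the last relation says that $\operatorname{Im}z_1=O^*(\delta^{1/8})$. So every $z_a$ is within $O^*(\delta^{1/8})$ of $\xi(Q)$, and (ii) follows.

For (iii), only the choice of $H$ needs comment. Compute a rational factorization $N^{-1}=LDL^T$ with $D$ diagonal and positive. Write each diagonal entry as $\alpha\beta/\beta^2$ with $\alpha,\beta$ positive integers. Every power of two is a square or a sum of two squares, so the binary expansion of $\alpha\beta$ expresses the entry as a sum of polynomially many rational squares. Stacking the corresponding multiples of the rows of $L^T$ gives a rational $H$ with $H^HH=N^{-1}$. □

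### 4.2 Two antennas

With many users, we can devote a user to each constraint. Auxiliary users that receive interference but cause none also appear in the reduction of [19].

**Proposition 5** *Let $Z\subseteq[-1,1]^d$ be cut out of the cube by finitely many inequalities of degree at most two. There are a network with all $T_i,R_i\le2$ and a real-linear map $\xi$ such that $\xi(\mathcal Q)=Z$, and $\mathcal Q$ deformation retracts onto a subset that $\xi$ maps homeomorphically onto $Z$. For rational inequalities the network is rational and computable in polynomial time.*

*Proof* We use two kinds of users.

A *source* has two transmit antennas, one receive antenna, direct channel $(1,0)$, budget $2$ and threshold $1$. It receives no interference, so its rate constraint is $(Q_j)_{11}\ge1$.

A *monitor* has one transmit antenna, with power $p\le1$, which is heard only by its own receiver. Its direct channel is the first unit vector and its threshold is $\log_2(1+1/c)$, for a chosen $c>0$. With one or two receive antennas, its rate constraint reads, respectively,

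$$
\Sigma\le cp\qquad\text{or}\qquad\Sigma_{11}-|\Sigma_{12}|^2/\Sigma_{22}\le cp .
$$

Raising all monitor powers to one is a deformation retraction of $\mathcal Q$. It therefore suffices to see what monitors with $p=1$ can impose on the sources.

*Unit circles.* A one-antenna monitor with $c=2$ that hears source $j$ through $(1,0)$ forces $(Q_j)_{11}=1$. Then

$$
Q_j=\begin{pmatrix}1&\bar z_j\\ z_j&t_j\end{pmatrix},\qquad |z_j|^2\le t_j\le1 .
$$

A two-antenna monitor with $c=3/2$ that hears source $j$ through $\mathbf I$ imposes $1+t_j\le2|z_j|^2$. Together these conditions say exactly that $t_j=|z_j|=1$. We attach both monitors to every source.

*Linear inequalities.* A one-antenna monitor that hears each source $j$ through $(1,a_j)$ has

$$
\Sigma=1+\sum_j\big(1+|a_j|^2+2\operatorname{Re}(a_jz_j)\big).
$$

It can thus impose any inequality $\sum_j\operatorname{Re}(a_jz_j)\le\beta$. We first scale the inequality so that $|\beta|\le1/2$, which makes $c$ positive.

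*Products.* Let a two-antenna monitor with $c=31/9$ hear three distinct sources through

$$
\mathbf I,\qquad\begin{pmatrix}1&0\\0&\pm1\end{pmatrix},\qquad\begin{pmatrix}1&\pm1/3\\0&0\end{pmatrix}.
$$

Then $\Sigma_{11}=37/9\pm\frac23\operatorname{Re}z_3$, $\Sigma_{22}=3$ and $|\Sigma_{12}|^2=2\pm2\operatorname{Re}(\bar z_1z_2)$. The two choices of sign together impose $\operatorname{Re}z_3=\operatorname{Re}(\bar z_1z_2)$.

Now take sources $z_1,\dots,z_d$ with $\operatorname{Im}z_j\ge0$, and put $\xi_j=x_j=\operatorname{Re}z_j$. Add sources $z_j'=\bar z_j$. For $i\le j$, add sources $u_{ij},v_{ij}$ with nonnegative imaginary parts and

$$
\operatorname{Re}u_{ij}=\operatorname{Re}(\bar z_iz_j),\qquad \operatorname{Re}v_{ij}=\operatorname{Re}(\overline{z_i'}\,z_j).
$$

For $i=j$, the first condition is simply $u_{jj}=1$. All sources are continuous functions of $x\in[-1,1]^d$, and $x_ix_j=\frac12\operatorname{Re}(u_{ij}+v_{ij})$. The inequalities defining $Z$ are now linear, and we impose them with further monitors. □

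By the retraction used in Proposition 2, adding unused antennas does not change the homotopy type. The topological conclusion therefore also holds when every node has exactly two antennas, as in the experiments of [10].

### 4.3 Main classification result

**Theorem 1** *Let $\bar I,\bar T,\bar R\in\{1,2,\dots,\infty\}$, and consider all networks with $I\le\bar I$, $T_i\le\bar T$ and $R_i\le\bar R$.*

*(a) If $\min\{\bar I,\bar T,\bar R\}=1$, every nonempty $\mathcal Q$ is contractible.*

*(b) If $\min\{\bar I,\bar T,\bar R\}\ge2$, $\bar I<\infty$ and $\min\{\bar T,\bar R\}<\infty$, then $\mathcal Q$ can be disconnected, but only finitely many homotopy types occur.*

*(c) In all other cases, every real projective algebraic set, and in particular every closed smooth manifold, is homotopy equivalent to some $\mathcal Q$. If $\bar T=\bar R=\infty$, it is homeomorphic to some $\mathcal Q$ with $I=2$. If $\bar I=\infty$, every compact polyhedron is homotopy equivalent to some $\mathcal Q$ with $T_i,R_i\le2$.*

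*Proof* Parts (a) and (b) follow from Propositions 1 and 2 and Example 1. In the remaining cases all three bounds are at least two, and either $\bar T=\bar R=\infty$ or $\bar I=\infty$.

Let $V\subseteq\mathbb{RP}^s$ be algebraic. After squaring its equations and multiplying them by powers of $|u|^2$, we may assume that they are forms of one even degree $2D$. The map $[u]\mapsto u^{\otimes2D}/|u|^{2D}$ embeds $\mathbb{RP}^s$ in a unit sphere. Its image consists of the tensors that are symmetric, have a first flattening of rank at most one, and have full contraction equal to one. These are linear and quadratic equations, and the equations of $V$ become linear. After scaling the equations, $V$ is therefore homeomorphic to a set of the form (10). Propositions 4 and 5 apply, and (S4) covers manifolds.

Finally, by barycentric subdivision, every compact polyhedron is homeomorphic to a flag complex. Such a complex is the set of $x\ge0$ with $\sum_jx_j=1$ and $x_ix_j=0$ for each non-edge $ij$. Proposition 5 applies again. □

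### 4.4 From tight thresholds to regular problems

The sets constructed above have no strictly feasible points. The next proposition shows that their topology survives when this degeneracy is removed. Its first part is an instance of the perturbation principle of [5].

**Proposition 6** *For every network, the MFCQ holds throughout $\mathcal Q_\delta$ for all but finitely many $\delta\ge0$. If $\mathcal Q\neq\emptyset$, there is $\delta_0>0$ such that, for $0<\delta<\delta_0$:*

*(i) $\mathcal Q_\delta$ satisfies the MFCQ everywhere and deformation retracts onto $\mathcal Q$;*

*(ii) $\mathcal Q$ remains a retract of $\mathcal Q_\delta$ when the channels defining $\mathcal Q_\delta$ are subjected to any sufficiently small perturbation.*

*Proof* Let $\psi\triangleq\max_i2^{\bar r_i-r_i}$, a semialgebraic maximum of smooth functions. Suppose that the MFCQ fails at $Q\in\mathcal Q_\delta$. Then $\psi(Q)=2^\delta$ and $0\in\partial\psi(Q)+N_{\mathcal K}(Q)$. By (S3), applied to $\psi$ plus the indicator function of $\mathcal K$, this happens for finitely many $\delta$.

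By (S2), applied to $\max\{\psi-1,0\}$, there is $\delta_0$ such that $\mathcal Q$ is a deformation retract of $\mathcal Q_\delta$ for all $\delta\le\delta_0$. Decreasing $\delta_0$ gives (i).

A small perturbation changes the rates on $\mathcal K$ by less than $\min\{\delta,\delta_0-\delta\}$. The perturbed feasible set then lies between $\mathcal Q$ and $\mathcal Q_{\delta_0}$, and the retraction of $\mathcal Q_{\delta_0}$ onto $\mathcal Q$ restricts to it. □

## 5 Feasible methods for energy minimization

### 5.1 Coupling the energy to the geometry

The energy is constant on the feasible set of (2). One more user makes it depend on the encoded variables.

Consider a system of $m$ equations of degree at most two in $y\in\mathbb R^d$, with coefficients of absolute value at most $2$. Assume that all its solutions satisfy $|y|=s$, for some $1\le s\le d$, and that $y^0$ is a solution with $y^0_1=1$. Let $n=(m+d+2)(d+1)$.

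**Lemma 1** *There is an absolute constant $C'$ such that, for every integer $\Lambda\ge4$ and every $0<\delta\le n^{-C'}$, one can construct a three-user network, a linear map $Q\mapsto y(Q)$, and a continuous map $y\mapsto Q(y)$ from solutions to strictly feasible points, with $y(Q(y))=y$ and the following properties. Here $Q^0\triangleq Q(y^0)$.*

*(i) For every feasible $Q$, the vector $y(Q)$ satisfies each equation with error at most $1/100$.*

*(ii) If $Q$ is feasible and $y_1(Q)\ge1/2$, then $E(Q)>E(Q^0)/2$.*

*(iii) $E(Q(y))$ is a strictly increasing function of $(1+y_1)^2$, and it is at most $E(Q^0)/\Lambda$ when $y_1=-1$.*

*(iv) For all but finitely many $\delta$, the MFCQ holds at every feasible point.*

*The network can be taken with at most $n$ antennas per node. Alternatively, if the equations, $s$ and $2^\delta$ are rational, it can be computed with rational data in polynomial time, and $Q(y)$ is then rational for rational $y$.*

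*Proof* Substitute $y=sx$ and divide the equations by a fixed polynomial in $d$ to obtain the form (10). Take the network of Proposition 4, lower both thresholds by $\delta$, and put $y(Q)=s\,\xi(Q)$. For large $C'$, Proposition 4(ii) gives (i), together with

$$
(1+s^2)\,\|Q_1-\Pi(\xi(Q))\|\le1/40,\qquad\|Q_1\|\le2. \tag{12}
$$

Add a single-antenna user with direct channel $1$ and power $p\le1$, which causes no interference. It hears only transmitter 1, through the row $g=\Lambda(1,s,0,\dots,0)$. Its rate is $\log_2(1+p/(1+w))$, where $w\triangleq gQ_1g^H$. Set its threshold to $\log_2\big(1+1/(2+2|g|^2)\big)$, which by (12) is strictly exceeded whenever $p=1$. For a solution $y$, define

$$
Q(y)=\big(\Pi(y/s),\ S-\Pi(y/s),\ 1\big).
$$

At this point $w=\frac12\Lambda^2(1+y_1)^2$. By (12), the same formula holds at every feasible point with error at most $\Lambda^2/40$.

Since $k\ge3$, $n-k\ge3$ and $\delta\le1/2$, each of the first two users contributes at most $2$ to $E$. The inequalities $t/(1+t)\le\ln(1+t)\le t$ give

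$$
E\ge2\ln2\,(1+w)\ \text{ always},\qquad E\le4+2\ln2\,(2+w)\ \text{ if }p=1 .
$$

At $Q^0$ we have $w=2\Lambda^2$. If $y_1(Q)\ge1/2$, then $w\ge1.1\Lambda^2$, and

$$
E(Q)-\tfrac12E(Q^0)\ge0.2\,\Lambda^2\ln2-2>0 .
$$

This proves (ii). At the points $Q(y)$, the first two contributions to $E$ are constant and the third is strictly increasing in $w$. If $y_1=-1$, then $E(Q(y))<7$, whereas $E(Q^0)\ge4\Lambda^2\ln2\ge7\Lambda$. This proves (iii).

When the third rate constraint is active, $0<p<1$ and $\partial r_3/\partial p>0$. The $p$-component of the relation in Sect. 2.3 then forces $\mu_3=0$. Thus (iv) follows from Proposition 6 for the first two users. The last assertions follow from the choice $H=N^{-1/2}$ and from Proposition 4(iii), respectively. □

### 5.2 Finding a starting point and deciding where it leads

**Theorem 2** *Statements (i) and (ii) hold both for the class of networks with $I=2$ and for the class of networks with all $T_i,R_i\le2$.*

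*(i) Deciding whether $\mathcal Q\ne\emptyset$ is $\exists\mathbb R$-complete.*

*(ii) Deciding whether two given feasible points are joined by a path in $\mathcal Q$ is PSPACE-complete.*

*(iii) For every integer $\Lambda\ge4$, given a three-user network and a strictly feasible point $Q^0$, it is PSPACE-hard to distinguish between the following cases:*

- *a feasible polygonal line joins $Q^0$ to a point with $E\le E(Q^0)/\Lambda$;*
- *every point in the connected component of $Q^0$ has $E>E(Q^0)/2$.*

*Proof* The rate constraints compare determinants, and positive semidefiniteness is a sign condition on the coefficients of the characteristic polynomial. All these quantities have division-free arithmetic circuits of polynomial size [2]. Adding one variable per gate gives a quadratic description, of polynomial size, of a set homeomorphic to $\mathcal Q$. This proves membership in (i) and, by (C2), in (ii).

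For hardness in (i), add a slack variable in (C1) to pass from the ball to the sphere, and apply Proposition 4 or 5.

For (ii) and (iii), take a 3-CNF formula with two solutions $\sigma,\tau$, as in (C3). Discard tautological clauses, and repeat literals so that each clause has three. Add a new first variable $y_1$ and, for every literal $l$ that is true under $\tau$, the clause $y_1\vee l\vee l$. The assignments $\sigma'=(\text{true},\sigma)$ and $\tau'=(\text{false},\tau)$ solve the new formula. They are connected in its solution graph exactly when $\sigma$ and $\tau$ are connected in the original one.

Represent true by $1$ and false by $-1$, so that literals become expressions $l=\pm y_j$. Put $f(l)=(1-l)/2$. For each variable, and for each clause $l_1\vee l_2\vee l_3$, introduce new unknowns $y_j'$ and $c,c'$ and the equations

$$
y_j^2+y_j'^2=1,\qquad c^2+c'^2=1,\qquad c=f(l_1)f(l_2),\qquad c\,f(l_3)=0 .
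$$

Add pairs of unknowns fixed at $(1,0)$ until the total number of pairs is a square $s^2$. The full vector $y$ of unknowns then has $|y|=s$ at every solution. Choosing the primed unknowns nonnegative, each satisfying assignment gives a solution with entries in $\{0,\pm1\}$.

Every edge of the solution graph lifts to a path of solutions. Indeed, move the flipped variable linearly. Each clause has a true literal on another variable, so one of its three factors $f(l)$ remains zero.

Conversely, suppose that $y$ satisfies the equations with error at most $1/100$. Then each clause has

$$
|f(l_1)f(l_2)f(l_3)|\le0.021<1/8, \tag{13}
$$

so one of its literals is strictly positive. Hence every assignment that agrees with the signs of the nonzero $y_j$ satisfies the formula. These assignments form a subcube and so lie in one component of the solution graph. That component is a locally constant function of $y$, and thus it is constant on each connected set of approximate solutions.

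In particular, the solutions associated with $\sigma'$ and $\tau'$ are joined by a path of solutions exactly when $\sigma$ and $\tau$ are connected. Apply Proposition 4 to $x=y/s$, or Proposition 5 to $x=y$. The two endpoints are rational in both cases; in the second, all source variables lie in $\{\pm1,\pm\mathrm i\}$. This proves (ii).

For (iii), apply Lemma 1 with $y^0$ associated with $\sigma'$ and with $2^\delta=1+n^{-C'}/2$. If $\sigma$ and $\tau$ are connected, a curve of strictly feasible points joins $Q^0$ to a point with $E\le E(Q^0)/\Lambda$. Since $\mathcal K$ is convex and the rates are continuous, a sufficiently fine inscribed polygonal line is feasible.

Otherwise, let $Q$ be in the component of $Q^0$. An assignment agreeing with the signs of $y(Q)$ is connected to $\sigma'$, so it differs from $\tau$ on some original variable. Thus a literal $l$ that is true under $\tau$ has $f(l)\ge1/2$. By (13), applied to $y_1\vee l\vee l$, we get $|f(y_1)|\le0.084$ and so $y_1(Q)>1/2$. Lemma 1(ii) completes the proof. □

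The first case of (iii) asserts that a feasible polygonal line exists, not that a particular method follows it. In the second case, no method satisfying (1) ever halves the energy.

### 5.3 A lower bound on the number of iterations

Even when a feasible descent curve exists, segments may be unable to follow it efficiently. We use repeated doubling of an angle, the mechanism behind Nesterov's Chebyshev–Rosenbrock function. Jarre [12] showed that polygonal descent paths for that function need exponentially many segments. Here the rate constraints create the obstruction, so the method need not be monotone.

**Theorem 3** *For all integers $v\ge3$ and $\Lambda\ge4$, there are a three-user instance of* (P) *with at most $n=5v(2v+1)$ antennas per node and a strictly feasible point $Q^0$ such that:*

*(i) the MFCQ holds at every feasible point;*

*(ii) $E$ decreases strictly along a curve of strictly feasible points from $Q^0$ to a point with $E\le E(Q^0)/\Lambda$;*

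*(iii) every sequence that starts at $Q^0$ and satisfies* (1) *has $E(Q^\nu)>E(Q^0)/2$ for all $\nu\le2^{v-3}$.*

*Proof* Consider the equations

$$
|\zeta_j|^2=1\quad(1\le j\le v),\qquad\zeta_{j+1}=\zeta_j^2\quad(1\le j<v),
$$

in the real and imaginary parts of $\zeta\in\mathbb C^v$, with $y_1=\operatorname{Re}\zeta_1$. Here $d=2v$, $m=3v-2$ and $s=\sqrt v$. Apply Lemma 1 with starting solution $\zeta=(1,\dots,1)$ and with $\delta\in[n^{-C'}/2,\,n^{-C'}]$ outside the finite exceptional set. This gives (i). The curve $\zeta_j=\exp(\mathrm i\,2^{j-1}\theta)$, $0\le\theta\le\pi$, gives (ii).

Now follow the polygonal line through $Q^0,\dots,Q^\nu$. By Lemma 1(i), along this line

$$
\big||\zeta_j|^2-1\big|\le0.01,\qquad|\zeta_{j+1}/\zeta_j^2-1|\le0.015 .
$$

Choose continuous arguments $\theta_j$ of the $\zeta_j$, all zero at $Q^0$. By continuity, $|\theta_{j+1}-2\theta_j|\le0.02$ throughout. Summing these estimates,

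$$
|\theta_v-2^{v-1}\theta_1|\le0.02\cdot2^{v-1}.
$$

Suppose that $E(Q^\nu)\le E(Q^0)/2$. Lemma 1(ii) gives $\operatorname{Re}\zeta_1<1/2$ at $Q^\nu$. Hence $|\theta_1|>1$ and $|\theta_v|>0.98\cdot2^{v-1}$ there.

But $\zeta_v$ depends linearly on $Q$. It maps each feasible segment to a segment that avoids the origin, along which $\theta_v$ changes by less than $\pi$. Therefore $\nu>0.98\cdot2^{v-1}/\pi>2^{v-3}$. □

Theorem 3 applies to the framework of [10] with any inner approximations, any surrogate objective and any step-sizes. The rate margin $\delta$ of the first two users is only inverse polynomial in $n$, so the bound does not come from exponentially tight thresholds. There is no conflict with convergence to stationary points: the descent curve is exponentially long, and the theorem bounds the time needed to reduce the energy rather than a stationarity measure.
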